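# Empirical Bayes on vector observations from several populations: A plateau in the relative savings loss

Claude

*Autonomous unpublished manuscript*

## Summary

Each of $k$ mean vectors with $p$ co-ordinates is observed with independent standard normal errors. If the vectors come from one normal population, the rule of Efron and Morris recovers nearly all the Bayes savings once $k/p$ is large. We determine what can be guaranteed when they come, unlabelled, from a fixed number $m\ge2$ of normal populations in fixed positive proportions, with arbitrary means and covariance matrices. If $k/p\to\infty$ and $k/p^2\to0$, the minimax relative savings loss tends to a constant strictly between zero and one, determined by a least ratio of Fisher informations. For $p\ge5$ it tends to zero if and only if $k/p^2\to\infty$. Both limits are attained by rules which dominate maximum likelihood. The excess Bayes risk per co-ordinate, in contrast, can be made uniformly small whenever $k/p$ is large. No efficient method of computing the rules is claimed.

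*Some key words:* Empirical Bayes; Fisher information; Minimax lower bound; Normal mixture; Relative savings loss; Stein's estimator.

## 1. Introduction

Suppose that the statistician observes independent vectors
$$x_i\sim\mathcal N_p(\theta_i,I)\quad(i=1,\dots,k),\tag{1·1}$$
and that a rule $\delta$ is judged by its risk $R(\theta,\delta)=(pk)^{-1}\sum_iE|\delta_i-\theta_i|^2$. The maximum likelihood estimator has risk 1. If the $\theta_i$ are drawn independently from a prior $G$, write $R(G,\delta)$ for the average risk and $\delta^*$ for the Bayes rule. The relative savings loss is
$$RSL(G,\delta)=\frac{R(G,\delta)-R(G,\delta^*)}{1-R(G,\delta^*)}.\tag{1·2}$$

For $k>p+2$, Efron & Morris (1972, § 7) gave a rule which dominates maximum likelihood and has $RSL=(p+2)/k$ against every normal prior. The prior has about $p^2/2$ unknown parameters, yet a moderate multiple of $p$ repetitions is enough. In this paper we ask how much of this survives when
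$$G=\sum_{j=1}^m w_j\,\mathcal N_p(\mu_j,A_j).\tag{1·3}$$
The number $m\ge2$ and the proportions $w=(w_1,\dots,w_m)$ are fixed, with $\omega=\min w_j>0$. The $\mu_j$ and the nonnegative definite $A_j$ are unknown and unrestricted. Normal mixture priors are used in astronomy (Bovy, Hogg & Roweis, 2011) and genetics (Urbut et al., 2019).

Let
$$\rho(p,k)=\inf_\delta\sup_G RSL(G,\delta),$$
the supremum being over (1·3). Let $\rho^+(p,k)$ be the same quantity when $\delta$ must satisfy $R(\theta,\delta)\le1$ for all $\theta$. We will show that there is a number $s=s(w)$, with $0<s<1$, such that
$$\rho(p,k)\to1-s,\qquad \rho^+(p,k)\to1-s\qquad(k/p\to\infty,\ k/p^2\to0).\tag{1·4}$$
Thus the guaranteed share of the savings stays on a plateau between the orders $p$ and $p^2$. Moreover, for $p\ge5$ and every $\eta\in(0,1)$,
$$c\min(1,p^2/k)\le\rho(p,k)\le\rho^+(p,k)\le C_\eta\,(p^2/k)^{1-\eta}.\tag{1·5}$$
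Throughout, $c$ and $C$ denote positive constants which depend only on $w$ and on any parameter shown as a subscript.

The number $s$ is defined in § 2 and studied in § 3. For two equally likely populations it is below $0{\cdot}58$, so on the plateau every rule loses over 42% of the savings against some prior. A rare second population is worse, since
$$s(\omega,1-\omega)\sim3(\omega/32)^{1/3}\quad(\omega\to0).\tag{1·6}$$

The reason for the plateau is that the Bayes estimate of one co-ordinate is a weighted average of $m$ linear estimates. Each of these has about $p$ coefficients. The weights, however, involve quadratic discriminant functions with about $p^2/2$ coefficients.

The lower bounds are proved in § 4 and the upper bounds in §§ 5 and 6. In § 7 we show that the plateau is caused only by priors whose savings are concentrated in a few directions. It follows that a rule dominating maximum likelihood has $R(G,\delta)-R(G,\delta^*)\le C(p/k)^{1/6}$ for every prior (1·3), provided that $k/p$ is large.

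The closest earlier work is of three kinds. Saha & Guntuboyina (2020) and Soloff, Guntuboyina & Sen (2025) bound the excess risk for general priors, with factors exponential in $p$. Chen, Kontonis & Shah (2024) estimate the logarithmic gradient of a normal mixture from a number of observations polynomial in $p$, under bounds on the parameters; see also the preprint arXiv:2612.27425, § D.4, which bounds only the eigenvalues of the covariance matrices. Ashtiani et al. (2020) need no such bounds. They show that, up to logarithms, order $p^2$ observations are necessary and sufficient for estimating the mixture in total variation. That requirement is the same for $m=1$, where order $p$ suffices for (1·2), so it does not settle our question. We know of no earlier result of the form (1·4) or (1·5).

## 2. Savings and Fisher information

Let $f=\sum w_jf_j$ be a mixture of nonsingular normal densities, in any dimension, with inverse covariance matrices $B_j$. Let $\partial$ denote differentiation along a vector $v\ne0$, and let $E$ and $E_j$ denote expectation under $f$ and $f_j$. Put
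$$h=\partial f/f,\quad h_j=\partial f_j/f_j,\quad \pi_j=w_jf_j/f,$$
$$J=Eh^2,\quad b_j=E_jh_j^2=v'B_jv,\quad \bar b=\sum w_jb_j .$$

**Definition.** The number $s=s(w)$ is the infimum of $J/\bar b$ over all dimensions, all directions $v$ and all such mixtures with proportions $w$.

Under (1·1) and (1·3) the $x_i$ have a density of this kind, with $B_j=(A_j+I)^{-1}$. A subscript $a$ will indicate that $v$ is the $a$th unit vector. It is well known (Robbins, 1956; Brown, 1971) that $\delta_i^*=x_i+\nabla\log f(x_i)$ and
$$1-R(G,\delta^*)=\frac1p\sum_aJ_a,\qquad RSL(G,\delta)=\frac{\sum_iE|\delta_i-\delta_i^*|^2}{k\sum_aJ_a}.\tag{2·1}$$

For a bounded function $g$ which is Lipschitz along $v$, let $U_g=-2\partial g-g^2$. This is the unbiased estimate of savings due to Stein (1981). Integration by parts gives
$$S(g)\equiv EU_g=2E(gh)-Eg^2=J-E(g-h)^2.\tag{2·2}$$

For a matrix $L$, put $h^L=E(h\mid Lx)$ and $J(L)=E(h^L)^2\le J$. Redundant rows of $L$ may be discarded. Integration by parts against functions of $Lx$ then shows that $h^L$ is the logarithmic derivative, along $Lv$, of the density of $Lx$. The same holds for $h_j^L=E_j(h_j\mid Lx)$ within population $j$. Finally, write $\operatorname{aff}(f_j,f_l)=\int(f_jf_l)^{1/2}$.

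**Lemma 1.** (i) *We have*
$$\bar b-J=\sum_{j<l}E\{\pi_j\pi_l(h_j-h_l)^2\},\tag{2·3}$$
*and the $(j,l)$ term is at most $C\bar b\operatorname{aff}(f_j,f_l)^{1/2}$.*

(ii) *If the row space of $L$ contains $v'B_1,\dots,v'B_m$, then $h_j^L=h_j$ for every $j$, and*
$$s\bar b\le J(L)\le J\le\bar b.\tag{2·4}$$

*Proof.* Since $h=\sum\pi_jh_j$ and $\bar b=E\sum\pi_jh_j^2$, (2·3) is the formula for a variance in terms of pairwise differences. Also
$$E(\pi_j\pi_lh_j^2)\le\{E(\pi_jh_j^4)\,E(\pi_j\pi_l)\}^{1/2},$$
where $E(\pi_jh_j^4)=3w_jb_j^2$ and $E(\pi_j\pi_l)\le\operatorname{aff}(f_j,f_l)$. This proves (i).

In (ii), $h_j=-v'B_j(x-\mu_j)$ is a function of $Lx$. Hence the distribution of $Lx$ is a normal mixture with the same numbers $b_j$, and the definition of $s$ applies to it. ∎

## 3. The height of the plateau

**Theorem 1.** *For every $w$,*
$$\tfrac12\omega^2\le\frac{2}{\pi\sum_j w_j^{-1}}\le s(w)<1.\tag{3·1}$$
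*For two populations, $s(\frac12,\frac12)\le1-(2e)^{-1/2}<0{\cdot}58$, and* (1·6) *holds.*

*Proof.* After a linear transformation we can write $x=(z,y)$, with $z$ scalar and $\partial=\partial/\partial z$. In population $j$, given $y$, the variable $z$ is normal with variance $1/b_j$ and affine mean $\ell_j(y)$. The number $J$ is the expected Fisher information of the conditional density of $z$ given $y$.

A smooth density $\varphi$ on the line with information $I$ satisfies $2\sup\varphi\le\int|\varphi'|\le I^{1/2}$. The conditional information is therefore at least $(2/\pi)b_j\operatorname{pr}(j\mid y)^2$. By Jensen's inequality $w_jb_j\le\frac12\pi J/w_j$. Summing gives the middle inequality of (3·1). The first follows from $m\le1/\omega$, and the last from (2·3).

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\phi=\phi_1$. The equal mixture of $\mathcal N(\pm1,1)$ has density $e^{-1/2}\phi(z)\cosh z$ and $\bar b=1$. Since $\cosh z\le e^{z^2/2}$,
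$$J=E(-\partial^2\log f)=1-e^{-1/2}\int\frac{\phi(z)}{\cosh z}\,dz\le1-(2e)^{-1/2}.$$

Now let $w=(\omega,1-\omega)$ with $\omega\to0$. Scale $z$ so that $b_2=1$, and write $b_1=\sigma^{-2}$ and $\sigma=u\omega^{2/3}$. Then
$$\omega^{1/3}\bar b=u^{-2}+o(1).\tag{3·2}$$
For $f=\omega\phi_\sigma+(1-\omega)\phi$ and fixed $u$,
$$J\le\int\frac{f'^2}{(1-\omega)\phi}=1+\omega+\frac{\omega^2}{(1-\omega)\sigma^3(2-\sigma^2)^{3/2}}\to1+2^{-3/2}u^{-3}.$$
The minimum of $u^2+2^{-3/2}u^{-1}$ is $3/32^{1/3}$. This gives the upper half of (1·6).

For the lower half, take any sequence of mixtures with $\omega\to0$, and pass to a subsequence along which $u$ converges in $[0,\infty]$. Let $g_0$ be $\ell_2(y)-z$ truncated at $\pm T$. Then $S(g_0)\to c_T$, where $c_T\to1$ as $T\to\infty$. Thus $\liminf J\ge1$ by (2·2). If $u\to\infty$, (3·2) gives $\omega^{-1/3}J/\bar b\to\infty$.

Otherwise $\sigma\to0$. Put $g_1=\phi_\sigma'\{z-\ell_1(y)\}$ and $Q=\int\phi_\sigma'^2=(4\pi^{1/2}\sigma^3)^{-1}$. Conditioning on $y$, we find
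$$E_1\partial g_1=-Q,\qquad E_1g_1^2=O(\sigma^{-4}),\qquad E_1|g_1|=O(\sigma^{-2}),$$
$$E_2\partial g_1=O(1),\qquad E_2g_1^2\le(2\pi)^{-1/2}Q,\qquad E_2|g_1|=O(\sigma^{-1}).$$
If $u\to0$, the best multiple of $g_1$ in (2·2) gives
$$J\ge\frac{(E\partial g_1)^2}{Eg_1^2}\ge\frac{c_0\omega^2}{\sigma^2(\sigma+\omega)},$$
with $c_0>0$ absolute. Again $\omega^{-1/3}J/\bar b\to\infty$. If $u$ has a finite positive limit, then
$$J\ge S\{g_0+(2\pi)^{1/2}\omega g_1\}\ge c_T+(2\pi)^{1/2}\omega^2Q+o(1)=c_T+2^{-3/2}u^{-3}+o(1).$$
Letting $T\to\infty$ and using (3·2) completes the proof. ∎

## 4. A lower bound for the relative savings loss

We start from a mixture for which $J/\bar b$ is nearly $s$. We then append co-ordinates which reveal the population to someone who knows the prior, but are almost useless to the statistician. Their covariance matrices are perturbed along a random subspace, a device used for density estimation by Ashtiani et al. (2020).

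**Theorem 2.** (i) *If $k/p^2\to0$, then $\liminf\rho(p,k)\ge1-s$.*

(ii) *For all $k$ and all $p\ge5$, $\rho(p,k)\ge c\min(1,p^2/k)$.*

Two known facts are needed. In this section $\|\cdot\|$ is the Frobenius norm. First, if $\Gamma$ is uniform on the rotation group $SO(N)$, $N\ge4$, and $F$ has Lipschitz constant $K$, then for all real $\lambda$
$$\log E\exp[\lambda\{F(\Gamma)-EF(\Gamma)\}]\le C\lambda^2K^2/N;\tag{4·1}$$
see Meckes (2019, Chapter 5).

Secondly, let $g$ and $g'$ be centred normal densities whose covariance matrices have eigenvalues in $[\frac12,\frac32]$ and differ by $D$ in norm. Then
$$\operatorname{KL}(g,g')\le2D^2,\qquad\operatorname{aff}(g,g')\le e^{-cD^2},\qquad c\min(1,D)\le\int|g-g'|\le2D.\tag{4·2}$$
The first two bounds follow from the explicit formulae for the Kullback–Leibler divergence and the affinity, and the last from Pinsker's inequality. The lower bound follows from Theorem 1.1 of Devroye, Mehrabian & Reddad (2018).

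Let $f^0=\sum w_jf_j^0$ be a mixture in $q$ dimensions. After a linear transformation, which preserves $J/\bar b$, we may assume that $v$ is the first unit vector and that all the covariance matrices are at least $I$. Denote the values of $h$ and $J$ for $f^0$ by $h^0$ and $J^0$. By adding an independent standard normal co-ordinate if necessary, we can make $N=p-q$ even. We suppose that $N\ge4$.

Let $H$ be an $N\times N$ diagonal matrix with entries $\pm1$ and trace zero. Let each of $\Gamma_1,\dots,\Gamma_m$ be uniform on $SO(N)$, and put $H_j=\Gamma_jH\Gamma_j'$. For $0<t\le\frac12N^{1/2}$ let $g_j$ be the $\mathcal N_N(0,I+tN^{-1/2}H_j)$ density, and define
$$f(x^0,y)=\sum_jw_jf_j^0(x^0)\,g_j(y).\tag{4·3}$$
The numbers $b_j$ are the same for $f$ as for $f^0$.

Given the $\Gamma_j$, draw $x_1,\dots,x_k$ from $f$. Expectations in the rest of this section include the $\Gamma_j$. Let $\mathcal F$ consist of $x_2,\dots,x_k$ together with their population labels. Given $\mathcal F$, the density $\tilde f$ of $x_1$ is (4·3) with $\tilde g_j=E(g_j\mid\mathcal F)$ in place of $g_j$. By Bayes's formula,
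$$\tilde h\equiv E\{h(x_1)\mid\mathcal F,x_1\}=\partial\tilde f(x_1)/\tilde f(x_1).$$
We abbreviate $h(x_1)$ to $h$.

**Lemma 2.** *Whatever the joint distribution of the $\Gamma_j$,*
$$\rho(p,k)\ge\frac{E(h-\tilde h)^2}{Eh^2}=1-\frac{E\tilde h^2}{Eh^2},\tag{4·4}$$
$$E\int|\tilde g_j-\tilde g_l|\le Ct^2k^{1/2}/N.\tag{4·5}$$

*Proof.* Multiply every co-ordinate but the first by $M\ge2$. All the covariance matrices are then at least $I$, so the resulting density arises from a prior (1·3). The rescaling does not affect $h$, $\tilde h$ or $J_1$. As $M\to\infty$, however, $\sum_{a\ge2}J_a\le\sum_{a\ge2}\bar b_a\to0$ uniformly in the $\Gamma_j$.

For any rule $\delta$, average (2·1) over the $\Gamma_j$ and keep only the first co-ordinate of the error. Since $\tilde h$ is a conditional expectation and the $k$ problems are exchangeable,
$$\sup_GRSL(G,\delta)\;E\sum_aJ_a\ge E(h-\tilde h)^2.$$
Letting $M\to\infty$ gives (4·4).

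For a measurable set $\mathcal A$, the function $F(\Gamma_j)=\int_{\mathcal A}g_j$ has Lipschitz constant at most $2tN^{-1/2}$, by (4·2). Let $\mathcal K$ be the divergence of the posterior distribution of $\Gamma_j$, given $\mathcal F$, from its prior. We argue as in Bobkov & Götze (1999). The variational inequality for the divergence and (4·1) give
$$\lambda\{E(F\mid\mathcal F)-EF\}\le\mathcal K+C\lambda^2t^2/N^2 .$$
Optimizing over $\lambda$ and $\mathcal A$, we obtain $\int|\tilde g_j-Eg_j|\le Ct\mathcal K^{1/2}/N$. The density $Eg_j$ is the same for all $j$.

Now $E\mathcal K$ is the mutual information of $\Gamma_j$ and $\mathcal F$. It is at most the expected divergence of the distribution of $\mathcal F$, given all the rotations, from the distribution which $\mathcal F$ has when $t=0$. By (4·2) this is at most $2kt^2$, and (4·5) follows. ∎

*Proof of Theorem 2.* The squared distance between the covariance matrices of $g_j$ and $g_l$ is
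$$2t^2\{1-\operatorname{tr}(H_jH_l)/N\}.\tag{4·6}$$
If $\Gamma_j$ and $\Gamma_l$ are independent, the trace is symmetric about zero, because $-H$ is a rotation of $H$. Its variance is bounded, by (4·1).

(i) Take the $\Gamma_j$ independent and fix $f^0$ and $t$. Since $N\to\infty$, (4·6) tends in probability to $2t^2$. Lemma 1 (i) and (4·2) give
$$\liminf Eh^2\ge\bar b\,(1-Ce^{-ct^2}).$$
Put $g_*=\min_j\tilde g_j$, so that
$$\tilde f=g_*f^0+\sum_jw_j(\tilde g_j-g_*)f_j^0 .$$
The functional $\int(\partial f)^2/f$ is subadditive by the Cauchy–Schwarz inequality, and $\tilde g_j-g_*\le\sum_l|\tilde g_j-\tilde g_l|$. Hence (4·5) gives
$$E\tilde h^2\le J^0+\sum_jw_jb_j\,E\!\int(\tilde g_j-g_*)\le J^0+C\bar b\,t^2k^{1/2}/N\to J^0 .$$
Substitute in (4·4), let $t\to\infty$, and then let $J^0/\bar b$ approach $s$.

(ii) Take $f_1^0=\mathcal N(1,1)$ and $f_j^0=\mathcal N(0,1)$ for $j\ge2$. Take $\Gamma_2=\dots=\Gamma_m$, independent of $\Gamma_1$. The function $\chi=w_1(\partial f_1^0-h^0f_1^0)$ is fixed and not zero, and
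$$(h-h^0)f=\chi(x^0)\{g_1(y)-g_2(y)\}.$$
The same identity holds with $\tilde h,\tilde f,\tilde g_j$ in place of $h,f,g_j$. With probability at least $\frac12$, (4·6) is at least $2t^2$ for the pair $(1,2)$. Therefore, for $t\le1$, (4·2) and (4·5) give
$$E|h-\tilde h|\ge E|h-h^0|-E|\tilde h-h^0|\ge ct-Ct^2k^{1/2}/N .$$
Choose $t$ to be a small constant multiple of $\min(1,Nk^{-1/2})$. Since $Eh^2\le\bar b=1$ and $N\ge p-2$, (4·4) gives the result. ∎

## 5. A rule which dominates maximum likelihood

Fix an integer $d$ with $\min(m,p)\le d\le p$, and put
$$\epsilon=dp/k,\qquad T=\{2\log(1/\epsilon)\}^{1/2}.$$
We assume from now on that $\epsilon\le\epsilon_0$, a sufficiently small constant depending on $w$.

The rule $\delta^{(d)}$ treats each co-ordinate $a$ separately, using the others as covariates. Write $x=(z,y)$, where $z$ is the $a$th co-ordinate, and $\partial=\partial/\partial z$. Divide the $k$ problems into two halves, as nearly equal as possible. One half is used for fitting and the other is estimated, and then their roles are exchanged. The letter $n$ denotes the size of the half under discussion, and $P_n$ an average over the fitting half.

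Let $\psi_0$ be odd and infinitely differentiable, with $0\le\psi_0'\le1$, $\psi_0(u)=u$ on $[0,1]$ and $\psi_0(u)=\frac32$ for $u\ge2$. Put $\psi(u)=T\psi_0(u/T)$ and $\Psi(u)=\int_0^u\psi$. This is a smooth form of the truncation used by Huber (1964) and Efron & Morris (1971).

**Definition.** The class $\mathscr C(b)$ consists of the functions
$$g=\partial\log\sum_{j=1}^m\exp\{\alpha_j-\Psi(u_j)\},\tag{5·1}$$
where, for some $d\times p$ matrix $L$, each $\alpha_j$ is a polynomial of degree at most two in $Lx$ with $\partial\alpha_j=0$, and each $u_j$ is an affine function of $Lx$ with $\partial u_j=\beta_j\in[0,b^{1/2}]$.

Let $\tilde\pi_j$ be the $j$th term of the sum in (5·1) divided by the whole sum. Then
$$g=-\sum_j\tilde\pi_j\beta_j\psi(u_j),\qquad U_g=g^2+2\sum_j\tilde\pi_j\beta_j^2\{\psi'(u_j)-\psi(u_j)^2\}.\tag{5·2}$$
The $q$th derivative of the sum, divided by the sum, is at most $C_q(Tb^{1/2})^q$ in absolute value. Consequently
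$$|\partial^qg|\le C_q(Tb^{1/2})^{q+1}\quad(q\ge0),\qquad|U_g|\le CT^2b.\tag{5·3}$$

The fitting half is used twice. First find the largest $\hat b$ for which some slab $|z-\hat\ell(y)|\le\hat b^{-1/2}$, with $\hat\ell$ affine, contains at least $\frac12\omega n$ of its points. This is a quantile version of the regression method of Rousseeuw (1984). Since $\frac12\omega n>p$, $\hat b$ is finite with probability one. Then choose $\hat g\in\mathscr C(\hat b)$ to maximize $P_nU_g$ to within $\epsilon\hat b$. The criterion is that of Hyvärinen (2005), which Ghosh et al. (2025) apply to empirical Bayes estimation.

In the other half put
$$U_i=U_{\hat g}(x_i)/\hat b,\qquad\zeta_i=z_i-\hat\ell(y_i),$$
and let $I_i$ indicate the event $|\zeta_i|\le\hat b^{-1/2}$. With $[u]=\min\{1,\max(0,u)\}$ and $\kappa=\omega^5/64$, define
$$\lambda_i=\Big[\frac1{\kappa n}\sum_{l\ne i}U_l\Big]\Big[\frac8{\omega n}\sum_{l\ne i}I_l-1\Big].$$
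Let $\nu=\lceil\omega n/8\rceil\ge3$. Let $\bar\zeta_i$ be $\zeta_i$ truncated, in absolute value, at the $\nu$th smallest of the $|\zeta_l|$. The estimate of $\theta_{ia}$ is
$$\delta^{(d)}_{ia}=z_i+(1-\gamma)\lambda_i\hat g(x_i)-\gamma\,\frac{(\nu-2)\bar\zeta_i}{\sum_l\bar\zeta_l^2},\qquad\gamma=C_0T^4/n.\tag{5·4}$$
The constant $C_0$ is chosen below, and $\gamma<1$ when $\epsilon_0$ is small.

**Theorem 3.** *For a suitable $C_0$, $R(\theta,\delta^{(d)})<1$ for every $\theta$.*

*Proof.* Condition on the fitting half and on all the $y_i$. By the savings of a rule we mean here $n$ minus its expected total squared error.

The rule (5·4) is a convex combination of two rules. The one with weight $\gamma$ is the truncated estimator of Stein (1981), centred at the $\hat\ell(y_i)$. He showed that its savings equal $E\{(\nu-2)^2/\sum\bar\zeta_l^2\}$.

In the other rule, $\lambda_i$ lies in $[0,1]$ and does not depend on $z_i$. Stein's identity shows that its savings are at least $\hat bE\sum\lambda_iU_i$. By convexity of the loss, the savings of (5·4) are at least the expectation of
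$$(1-\gamma)\hat b\sum_i\lambda_iU_i+\gamma(\nu-2)^2\Big/\sum_l\bar\zeta_l^2.\tag{5·5}$$

If every $\lambda_i$ vanishes, (5·5) is positive. Otherwise $\sum I_l\ge\nu$, so $\sum\bar\zeta_l^2\le n/\hat b$ and the second term is at least $cC_0T^4\hat b$. Let $\lambda$ be defined like $\lambda_i$ but with complete sums. Then $\lambda\sum U_i\ge0$, and $|\lambda_i-\lambda|\le CT^2/n$ by (5·3). Hence $\sum\lambda_iU_i\ge-CT^4$, and (5·5) is again positive if $C_0$ is large. ∎

## 6. The savings of the rule $\delta^{(d)}$

Under a prior $G$, let $S_a=1-k^{-1}\sum_iE(\delta^{(d)}_{ia}-\theta_{ia})^2$. By (2·1),
$$RSL(G,\delta^{(d)})=1-\sum_aS_a\Big/\sum_aJ_a.\tag{6·1}$$

**Theorem 4.** *Suppose that $\min(m,p)\le d\le p$ and $\epsilon=dp/k\le\epsilon_0$. For every prior* (1·3), *every $a$ and every matrix $L$ of rank at most $d$,*
$$S_a\ge J_a(L)-C\epsilon^{1/3}J_a.\tag{6·2}$$
*If $d=p$, then for every $\eta\in(0,1)$,*
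$$S_a\ge(1-C_\eta\epsilon^{1-\eta})J_a.\tag{6·3}$$

We drop the subscript $a$ and put $b^*=\max b_j$. The symbol $P$ denotes expectation over a new observation from $f$. By Lemma 1 (ii) some $L$ of rank at most $d$ has $J(L)\ge s\bar b$, so it is enough to consider matrices with this property.

**Lemma 3.** *There is a function $g^*$ of $Lx$ in $\mathscr C(b^*)$ such that*
$$J(L)-S(g^*)=P(g^*-h^L)^2\le CT^2\epsilon\,b^*.$$

*Proof.* Let $F_j$ be $w_j$ times the density of $Lx$ in population $j$, evaluated at $Lx$. Put $\beta_j^2=E_j(h_j^L)^2\le b^*$ and $u_j=-h_j^L/\beta_j$. Then $F_j=\exp(\alpha_j-\frac12u_j^2)$, with $\alpha_j$ and $u_j$ as required in (5·1). In population $j$, $u_j$ is standard normal. Let $g^*$ be the corresponding function (5·1).

Put $\tilde F_j=\exp\{\alpha_j-\Psi(u_j)\}\ge F_j$, and let $F$ and $\tilde F$ be the sums over $j$. We have $\Psi(u)=\frac12u^2$ for $|u|\le T$, and $\Psi(u)\ge T|u|-\frac12T^2$ otherwise. Therefore
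$$P\{(\tilde F-F)/F\}\le e^{-T^2/2}=\epsilon .$$
Also $|\tilde\pi_j-F_j/F|\le\min\{1,(\tilde F-F)/F\}$. Now
$$g^*-h^L=-\sum_j(\tilde\pi_j-F_j/F)\beta_j\psi(u_j)+\sum_j(F_j/F)\beta_j\{u_j-\psi(u_j)\}.$$
The first sum has mean square at most $CT^2\epsilon b^*$. By Jensen's inequality the second has mean square at most $b^*\int_{|u|>T}u^2\phi(u)\,du\le CT\epsilon b^*$. The equality in the lemma follows from (2·2), since $P(g^*h)=P(g^*h^L)$. ∎

**Lemma 4.** *Fix $g^*\in\mathscr C(1)$ and put $W_g=U_g-U_{g^*}$. For $0<\tau\le T^{-2}$, the nonnegative variable*
$$Z=\sup_{g\in\mathscr C(1)}\{(P_n-P)W_g-\tau PW_g^2\}$$
*satisfies $EZ\le CT^2\epsilon/\tau$.*

*Proof.* We first show that, on any $n$ points, the functions $U_g$ can be approximated to within $CT^3\epsilon$ by at most $\epsilon^{-Cdp}$ of their number.

A member of $\mathscr C(1)$ is specified by $V$ real parameters, where $dp\le V\le Cdp$. The numbers
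$$\beta_j,\qquad u_j(x_i),\qquad\alpha_j(x_i)-\alpha_l(x_i)\pm\tfrac32Tu_j(x_i)\pm\tfrac32Tu_l(x_i)$$
are polynomials of degree at most three in the parameters. Compare each of them with every multiple of $\epsilon$ in $[-1/\epsilon,1/\epsilon]$. This amounts to recording the signs of $Q$ cubics, where $V\le Q\le Cn\epsilon^{-2}$. By the theorem of Warren (1968), in the form which allows zero signs (Goldberg & Jerrum, 1995), there are at most $(CQ/V)^V\le\epsilon^{-Cdp}$ possible records.

Consider two members with the same record. The function $\Psi(u)-\frac32T|u|$ has Lipschitz constant at most $2T$, is bounded by $3T^2$, and is constant for $|u|\ge2T$. Thus at each $x_i$ the two values of
$$\{\alpha_j-\Psi(u_j)\}-\{\alpha_l-\Psi(u_l)\}$$
either differ by at most $CT\epsilon$, or have the same sign and exceed $1/\epsilon-CT^2$ in absolute value. In both cases their logistic transforms $t_{jl}$ differ by at most $CT\epsilon$. Since
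$$\tilde\pi_j=\Big\{1+\sum_{l\ne j}(t_{jl}^{-1}-1)\Big\}^{-1}$$
has partial derivatives in $[0,1]$, the two values of $\tilde\pi_j$ differ by at most $CT\epsilon$. Those of $\beta_j$, $\psi(u_j)$ and $\psi'(u_j)$ differ by at most $C\epsilon$. The claim now follows from (5·2).

The rest is the offset symmetrization argument of Liang, Rakhlin & Sridharan (2015). Put $\tilde W=W+\frac12\tau W^2$, so that $|\tilde W|\le C|W|$ by (5·3). We have
$$(P_n-P)W-\tau PW^2=(P_n-P)\tilde W-\tfrac12\tau(P_n+P)W^2 .$$
Introducing a second sample and independent random signs $\sigma_i$, we obtain
$$EZ\le\frac2nE\sup_g\sum_i\{\sigma_i\tilde W_g(x_i)-\tfrac12\tau W_g(x_i)^2\}.$$
Condition on the $x_i$, and denote the sum by $Y_g$. For a small enough $c$, $E\exp(c\tau Y_g)\le1$ for each $g$. The expected maximum of $Y_g$ over the approximating set is therefore at most $Cdp\log(1/\epsilon)/\tau$. Hence $EZ\le CT^2\epsilon/\tau+CT^3\epsilon$, and the second term is absorbed by the first. ∎

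*Proof of Theorem 4.* Let $\mathcal E$ be the event that the frequency of every slab in the fitting half is within $\omega/8$ of its probability. Slabs have Vapnik–Chervonenkis dimension at most $Cp$, and $p/n$ is small. The inequality of Vapnik & Chervonenkis (1971) gives $\operatorname{pr}(\mathcal E^c)\le Ce^{-cn}\le C\epsilon$.

Take a population with $b_j=b^*$. The slab of half-width $(b^*)^{-1/2}$ about its regression plane has probability at least $0{\cdot}68\,\omega$. On the other hand, any slab of half-width $b^{-1/2}$ has probability at most $(b^*/b)^{1/2}$. Hence on $\mathcal E$ the fitted slab has probability at least $3\omega/8$, and
$$b^*\le\hat b\le8b^*/\omega^2.\tag{6·4}$$
By (3·1) it follows that $J(L)\ge s\omega b^*\ge4\kappa\hat b$.

Put $\Delta=\max\{0,J(L)-S(\hat g)\}$, and condition on a fitting half in $\mathcal E$. Suppose first that $\Delta\le\frac12J(L)$. Then $EU_l\ge2\kappa$ and $EI_l\ge3\omega/8$, so Chebyshev's inequality gives $E\lambda_i\ge1-CT^4/n$. Since $\lambda_i$ is independent of $U_i$, (5·5) shows that the savings per problem are at least $(1-CT^4/n)\{J(L)-\Delta\}$.

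If $\Delta>\frac12J(L)$, or if $\mathcal E$ fails, the conditional savings are still nonnegative, by the proof of Theorem 3. The savings per problem in either half are therefore at least
$$(1-CT^4\epsilon)J(L)-2E(\Delta;\mathcal E).\tag{6·5}$$

It remains to bound $E(\Delta;\mathcal E)/J$. This ratio is unchanged by rescaling $z$, so we may take $8b^*/\omega^2=1$. Then $J\ge c$. On $\mathcal E$, (6·4) gives $g^*\in\mathscr C(\hat b)\subset\mathscr C(1)$, and so $P_nW_{\hat g}\ge-\epsilon$. By Lemma 3 and the definition of $Z$,
$$\Delta\le CT^2\epsilon+\tau PW_{\hat g}^2+Z.\tag{6·6}$$
Now $PW_{\hat g}^2\le CT^4$. Taking $\tau=\epsilon^{1/2}/T$ in Lemma 4 gives $E(\Delta;\mathcal E)\le CT^3\epsilon^{1/2}$, which proves (6·2).

For (6·3) take $L=I$. Then $\Delta=P(\hat g-h)^2$, so the difference $\xi=\hat g-g^*$ satisfies $P\xi^2\le2\Delta+CT^2\epsilon$. Also, by (5·3),
$$PW_{\hat g}^2\le8P(\partial\xi)^2+CT^2P\xi^2.$$
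We control the first derivative by a higher one, as Jiang & Zhang (2009) do in a related problem. For an integer $q\ge2$ and any $\Lambda\ge2q$,
$$P(\partial\xi)^2\le\Lambda P\xi^2+(2/\Lambda)^{q-1}\sup|\partial^q\xi|^2.\tag{6·7}$$

To see this, condition on $y$ and the population, so that $z$ is normal with precision $b_j\le1$. If $\xi$ has coefficients $c_l$ in the orthonormal Hermite basis, the mean square of $\partial^q\xi$ is
$$b_j^q\sum_l l(l-1)\cdots(l-q+1)c_l^2 .$$
In the corresponding sum for the first derivative, the terms with $b_jl\le\Lambda$ contribute at most $\Lambda\sum c_l^2$. In the other terms $l>2q$, so $b_j(l-i)\ge\frac12\Lambda$ for $i<q$. This proves (6·7).

Take $\Lambda=\epsilon^{-1/(q-1)}$, where $1/(q-1)<\eta$. We may assume that $\Lambda\ge\max(2q,T^2)$, since otherwise $\epsilon$ is bounded below and (6·3) follows from $S_a\ge0$. By (5·3) and (6·7), for some constant $C_1\ge1$,
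$$PW_{\hat g}^2\le C_1\Lambda\Delta+C_q\Lambda T^{2q+2}\epsilon .$$
With $\tau=1/(2C_1\Lambda)$, (6·6) and Lemma 4 give
$$E(\Delta;\mathcal E)\le C_q(T^{2q+2}+T^2\Lambda)\epsilon\le C_\eta\epsilon^{1-\eta}.$$
Together with (6·5), this proves (6·3). ∎

**Corollary 4.1.** *The statements* (1·4) *and* (1·5) *hold.*

*Proof.* Take $d=\min(m,p)$. Then (2·4), (6·1) and (6·2) give, for large $k/p$,
$$RSL(G,\delta^{(d)})\le1-s+C(p/k)^{1/3}.$$
Together with Theorems 2 and 3, this proves (1·4).

For the upper bound in (1·5), use $\delta^{(p)}$ if $p^2/k\le\epsilon_0$, and maximum likelihood otherwise. The lower bound is Theorem 2 (ii). ∎

The same results hold if the loss counts only one specified co-ordinate, since every step above concerns one co-ordinate. In that case the limit $M\to\infty$ in Lemma 2 is not needed.

## 7. Priors whose savings are spread over many directions

Let $\bar B=\sum w_jB_j$, and let $\beta\le1$ be the largest eigenvalue of any $B_j$. The number
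$$r(G)=\operatorname{tr}(\bar B)/\beta,$$
which lies between $\omega$ and $p$, measures how many directions contribute to the savings.

**Theorem 5.** *Let $k/p$ exceed a sufficiently large constant, and take $d=\min\{p,\lfloor(k/p)^{1/2}\rfloor\}$. Then $\delta^{(d)}$ dominates maximum likelihood and, for every prior* (1·3),
$$RSL(G,\delta^{(d)})\le\min\{1-s,\;Cr(G)^{-1/3}\}+C(p/k)^{1/6},\tag{7·1}$$
$$R(G,\delta^{(d)})-R(G,\delta^*)\le C(p/k)^{1/6}.\tag{7·2}$$

The idea is that two populations can either be told apart by a few linear functions, or have nearly the same Bayes rule outside a few directions. Chen et al. (2024) use a related alternative under their bounds on the parameters.

**Lemma 5.** *For every integer $D\ge1$ there are matrices $L_1,\dots,L_p$, each of rank at most $m^2D$, such that*
$$\sum_a\{\bar b_a-J_a(L_a)\}\le C\{D\beta+D^{-1/2}\operatorname{tr}(\bar B)\}.$$

*Proof.* For each pair $j<l$, choose co-ordinates $\xi=M(x-\mu_j)$ in which population $j$ is $\mathcal N(0,I)$ and population $l$ is $\mathcal N(\nu,\Lambda)$, with $\Lambda$ diagonal. Then $M'M=B_j$ and $M'\Lambda^{-1}M=B_l$. Order the diagonal entries $\lambda$ by decreasing $|\log\lambda|$. Let the subscript 1 refer to the first $\min(D,p)$ co-ordinates, and the subscript 2 to the rest.

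Let $L_a$ contain the $a$th row of every $B_j$ and, for every pair, the rows of $M_1$ and the row $\nu_2'M_2$. There are at most $m^2D$ rows. Apply Lemma 1 (i) to the distribution of $L_ax$, whose functions $h_j$ are those of $x$ by Lemma 1 (ii). We bound the contribution of each pair, summed over $a$.

If some entry of $\Lambda_2$ has $|\log\lambda|>D^{-1/4}$, so do all $D$ entries of $\Lambda_1$. The affinity of the two distributions of $\xi_1$ is then at most
$$\prod\{\cosh(\tfrac12\log\lambda)\}^{-1/2}\le\exp(-cD^{1/2}).$$
If there is no such entry but $|\nu_2|^2>D$, the two distributions of $\nu_2'\xi_2$ have affinity at most $e^{-cD}$. The affinity for $L_ax$ is no greater than that for any function of it. In either case, therefore, the pair contributes at most $CD^{-1/2}\operatorname{tr}(\bar B)$.

In the remaining case write
$$\nabla\log f_j-\nabla\log f_l=-M_1'\xi_1+M_1'\Lambda_1^{-1}(\xi_1-\nu_1)+M_2'(\Lambda_2^{-1}-I)\xi_2-M_2'\Lambda_2^{-1}\nu_2 .$$
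The $a$th co-ordinate of the left side is a function of $L_ax$. So are those of the first, second and fourth terms, and hence also that of the third.

Use $\pi_j\pi_l\le\pi_l$ for the second term and $\pi_j\pi_l\le\pi_j$ for the others. The weighted mean squares of the four terms, summed over $a$, are then at most
$$D\beta,\qquad D\beta,\qquad CD^{-1/2}\operatorname{tr}(B_j),\qquad e^2D\beta,$$
respectively. This proves the lemma. ∎

*Proof of Theorem 5.* Here $\epsilon\le(p/k)^{1/2}$, so Theorems 3 and 4 apply. The bound involving $1-s$ follows from (2·4), (6·1) and (6·2). If $d=p$, the remaining assertions follow from (6·2) with $L=I$.

Otherwise $d=\lfloor(k/p)^{1/2}\rfloor\ge m^2$. Write $r=r(G)$ and take
$$D=\max[1,\lfloor\min(r^{2/3},d/m^2)\rfloor].$$
By (2·4), $J_a\le\bar b_a$ and $\sum J_a\ge s\operatorname{tr}(\bar B)$. Lemma 5 and (6·2) therefore give
$$RSL(G,\delta^{(d)})\le C(\epsilon^{1/3}+D/r+D^{-1/2})\le C\{(p/k)^{1/6}+r^{-1/3}\},$$
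which completes (7·1).

The left side of (7·2) is the relative savings loss multiplied by $p^{-1}\sum J_a\le r/p\le1$. Since $r^{2/3}/p\le p^{-1/3}\le d^{-1/3}\le C(p/k)^{1/6}$, (7·2) follows. ∎

Several questions remain. We have no closed form for $s(w)$ in general, and we have not found the limit of $\rho(p,k)$ when $k$ is proportional to $p$ or to $p^2$. We do not know whether $\eta$ can be removed from (1·5). The fitting step in § 5 is a nonconvex optimization, and it is open whether the same guarantees can be obtained in polynomial time.
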